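\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\mX}{\mathcal X}
\newcommand{\mV}{\mathcal V}
\newcommand{\mH}{\mathcal H}
\newcommand{\mD}{\mathcal D}
\newcommand{\mK}{\mathcal K}
\newcommand{\mN}{\mathcal N}
\newcommand{\mO}{\mathcal O}
\newcommand{\half}{\frac12}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Averaging of a quadratic Mean Field Game\\ with Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the quadratic Mean Field Game for the frictionless Langevin equation with weak noise, small rewards and a long horizon. The coupling is local, bounded and monotone, and the potential is Lipschitz and grows linearly. We prove that the equilibria converge for all admissible data if and only if the Liouville operator has no $L^2_xH^1_v$ eigenfunction with nonzero eigenvalue. The limit is the unique solution of a game posed on the first integrals. In dimension $d\ge2$, after a Baire generic $C^{1,\beta}$ perturbation of a smooth potential, with $\beta<1/2$, the condition holds and the limit is a one-dimensional game on the tree of energy surfaces. For $d=1$ the same is true for every real analytic potential in our class.
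\end{abstract}

\noindent{\footnotesize\textbf{AMS-Subject Classification:} 35Q89, 35Q84, 35B25, 37J30.}

\section{Introduction}
Mean Field Games (MFG), introduced in \cite{hcm,ll}, describe equilibria in large populations of small agents. In the model of Camilli \cite{cam}, each agent steers a Langevin particle without friction in a bounded force field. We take the force to be conservative, so that the dynamics in $\R^d\times\R^d$ is
\[
dX=V\,ds,\qquad dV=(-DU(X)+\alpha)\,ds+\sigma\,dB .
\]
The agent pays $\half|\alpha|^2$ for the control. It receives a terminal reward, and a running reward which depends on the local density of agents in phase space. Equilibria are constructed in \cite{cam}; see \cite{ms} for other kinetic MFG with local coupling.

Since there is no friction, only the noise and the control change the energy $H(x,v)=\half|v|^2+U(x)$. If both are weak, an agent oscillates many times before its energy changes appreciably. We ask which game is played on this long time scale, and whether it is a game for the energy alone.

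Noise, control and interaction are of the same order when $\sigma^2=\e$, the horizon is $T/\e$, and the rewards are $\e^2f$ and $\e u_T$. Write the value function as $\e u^\e(\e s,x,v)$ and the density as $m^\e(\e s,x,v)$. In terms of the Liouville operator
\[
A=A_U=v\cdot D_x-DU(x)\cdot D_v,
\]
the MFG system becomes
\begin{equation}\label{eq:mfg}
\left\{\begin{array}{l}
\partial_tu^\e+\half\Delta_vu^\e+\frac1\e Au^\e+\half|D_vu^\e|^2=-f(x,v,m^\e)\\[4pt]
\partial_tm^\e-\half\Delta_vm^\e+\frac1\e Am^\e+\diver_v(m^\e D_vu^\e)=0\\[4pt]
u^\e(T)=u_T,\quad m^\e(0)=m_0 .
\end{array}\right.
\end{equation}

Without control and interaction, the limit $\e\to0$ is the averaging problem of Freidlin and Wentzell \cite{fw}. For $d=1$ and smooth potentials with nondegenerate critical points, the limit is a diffusion on a graph \cite{fw98}; see also \cite{bvr,dlps}. For $d\ge2$ the flow need not be ergodic on energy surfaces, and generic smooth Hamiltonian flows are not \cite{mm}. A reduction to the energy is obtained in \cite{fw01} by adding a second, fast noise which preserves $H$. The role of Sobolev first integrals and eigenfunctions in problems with a large drift was discovered in \cite{bhn,ckrz,zl}, and our criterion is modelled on these works. They treat nondegenerate diffusion, and \cite{ckrz,zl} use a flow which preserves $H^1$. Here the diffusion is degenerate and the force is only bounded. Finally, MFG on networks have been studied as models in their own right \cite{adlt,cm}, and it is known that singular limits may destroy the MFG structure \cite{cdm}. We know of no earlier averaging result for \eqref{eq:mfg}.

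As in \cite{cam}, we use the variables $\phi^\e=e^{u^\e}$, $\psi^\e=m^\e e^{-u^\e}$ of \cite{gue,gll}, which solve
\begin{equation}\label{eq:hc}
\left\{\begin{array}{l}
\partial_t\phi^\e+\half\Delta_v\phi^\e+\frac1\e A\phi^\e=-f(x,v,\phi^\e\psi^\e)\phi^\e\\[4pt]
\partial_t\psi^\e-\half\Delta_v\psi^\e+\frac1\e A\psi^\e=f(x,v,\phi^\e\psi^\e)\psi^\e\\[4pt]
\phi^\e(T)=e^{u_T},\quad\psi^\e(0)=m_0/\phi^\e(0).
\end{array}\right.
\end{equation}
Let $(\cdot,\cdot)$ be the scalar product of $L^2=L^2(\R^{2d})$, and set
\[
\mX=\{g\in L^2:\ D_vg\in L^2\},\qquad \mV=\{g\in\mX:\ Ag=0\}.
\]
Let $\mH$ be the closure of $\mV$ in $L^2$ and $P$ the orthogonal projection onto $\mH$. The averaged system is
\begin{equation}\label{eq:av}
\left\{\begin{array}{l}
\frac d{dt}(\phi,w)-\half(D_v\phi,D_vw)=-(f(\cdot,\phi\psi)\phi,w)\qquad\forall w\in\mV\\[4pt]
\frac d{dt}(\psi,w)+\half(D_v\psi,D_vw)=(f(\cdot,\phi\psi)\psi,w)\qquad\forall w\in\mV\\[4pt]
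\phi(T)=Pe^{u_T},\quad\psi(0)=P(m_0/\phi(0)).
\end{array}\right.
\end{equation}
A solution is a pair of nonnegative functions in $L^2(0,T;\mV)\cap C([0,T];\mH)$ with $\phi$ locally bounded away from zero. We call $U$ \emph{resonant} if $Ag=i\omega g$ for some real $\omega\ne0$ and some nonzero complex valued $g\in\mX$.

\begin{theorem}\label{thm:main}
Let $U$ be Lipschitz and grow linearly. Let $f$ be bounded and decreasing in $m$, let $m_0$ be bounded with compact support, and let $u_T$ be comparable to $-H$; see \eqref{hyp:U}--\eqref{hyp:data}. Let $(u^\e,m^\e)$ be any weak solutions of \eqref{eq:mfg}.
\begin{itemize}
\item[(i)] If $U$ is not resonant, then \eqref{eq:av} has a unique solution. With $u=\ln\phi$ and $m=\phi\psi$, we have for every $\delta>0$, as $\e\to0$,
\begin{gather*}
u^\e\to u\ \text{ in }C([0,T-\delta];L^2_{loc}),\qquad m^\e\to m\ \text{ in }C([\delta,T-\delta];L^1),\\
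D_vu^\e\to D_vu\ \text{ in }L^2(0,T-\delta;L^2_{loc}).
\end{gather*}
\item[(ii)] If $U$ is resonant, there is an admissible $u_T$ such that, for all admissible $f$ and $m_0$, no sequence $u^{\e_n}$ with $\e_n\to0$ converges almost everywhere.
\end{itemize}
\end{theorem}

To describe the game for the energy, let $\Gamma$ be the set of pairs $(h,\mO)$, where $\mO$ is a connected component of $\{U<h\}$. For $h>U(x)$, let $\mO_h(x)$ be the component containing $x$. The paths $h\mapsto(h,\mO_h(x))$ are the \emph{branches} of the tree $\Gamma$. Countably many of them cover $\Gamma$, and two branches coincide once they have met. For $v\neq0$ put $\pi(x,v)=(H,\mO_H(x))$. We write $\int_\Gamma=\int dh\sum_\mO$ and
\begin{equation}\label{eq:coef}
\tau=|S^{d-1}|\int_\mO(2h-2U)^{\frac d2-1}dx,\qquad a=|S^{d-1}|\int_\mO(2h-2U)^{\frac d2}dx .
\end{equation}
The space $H^1(\Gamma)$ consists of the functions $G$ which are locally absolutely continuous along every branch and satisfy $\int_\Gamma(\tau G^2+a|G'|^2)<\infty$, where $G'=\partial_hG$. A bar denotes the microcanonical average, that is, the conditional expectation given $\pi$ for Lebesgue measure. The MFG system on $\Gamma$ is
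\begin{equation}\label{eq:tree}
\left\{\begin{array}{l}
\partial_tu+\frac1{2\tau}(au')'+\frac a{2\tau}|u'|^2=-\bar f(\cdot,m)\\[4pt]
\partial_tm-\frac1{2\tau}(am')'+\frac1\tau(amu')'=0\\[4pt]
u(T)=\ln\overline{e^{u_T}},\quad m(0)=\overline{m_0}.
\end{array}\right.
\end{equation}
We understand it weakly, in the variables $e^u$ and $me^{-u}$, with unknowns and test functions in $H^1(\Gamma)$. This encodes the continuity and Kirchhoff conditions at the vertices.

We call $U$ \emph{microcanonical} if every $g\in\mX$ with $Ag=i\omega g$ for some $\omega\in\R$ depends only on $x$ and $|v|$.

\begin{theorem}\label{thm:tree}
Let $U$ be Lipschitz and grow linearly, as in \eqref{hyp:U}.
\begin{itemize}
\item[(i)] If $U$ is microcanonical, then it is not resonant, $\mV=\{G\circ\pi:G\in H^1(\Gamma)\}$, and \eqref{eq:av} is the system \eqref{eq:tree}.
\item[(ii)] Let $d=1$ and let $U\in C^2$ have isolated critical points. If the period $\tau$ is constant on some open segment of a branch, then $U$ is resonant. Otherwise $U$ is microcanonical, and this is always the case if $U$ is real analytic.
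\item[(iii)] Let $d\ge2$ and let $U$ be $C^\infty$ on an open set of full measure. For $0\le\beta<1/2$, let $E_\beta$ be the closure of $C_c^\infty(\R^d)$ in the $C^{1,\beta}$ norm. Then $U+W$ is microcanonical for all $W$ in a residual subset of $E_\beta$.
\end{itemize}
\end{theorem}

For a microcanonical potential the limit feedback is $D_vu=u'v$, so the agents only brake or accelerate along their velocity. The running reward is averaged linearly, but the terminal reward is averaged exponentially, because an agent can influence its final position on an energy surface at a cost of order one. If $U$ is the distance to a finite set $F$ and $\|DW\|_\infty<1$, then all local minima of $U+W$ lie in $F$. Hence $\Gamma$ is a finite network, in any dimension.

Genericity cannot be dropped in (iii), since for a radial potential $e^{-H}(x_1v_2-x_2v_1)\in\mV$. The statement concerns Sobolev eigenfunctions and does not assert ergodicity. We obtain no rate of convergence, and we do not know whether the exponent $1/2$ is optimal.

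\section{Convergence of the kinetic Fokker-Planck system}
We write $z=(x,v)$, denote the $L^2$ norm by $\|\cdot\|$, and set $\|g\|_\mX^2=\|g\|^2+\|D_vg\|^2$. For $g\in L^2$, $Ag$ is the distribution $\diver_x(vg)-\diver_v(DU\,g)$. We assume
\begin{equation}\label{hyp:U}
U\text{ is Lipschitz},\qquad\liminf_{|x|\to\infty}U(x)/|x|>0,
\end{equation}
and add a constant so that $U\ge0$. The data are \emph{admissible} if, for some $M,C_0>0$,
\begin{equation}\label{hyp:data}
\begin{gathered}
-M\le f\le0,\quad f\text{ is measurable in }z,\\
f(z,\cdot)\text{ is continuous and strictly decreasing},\\
m_0\text{ is a bounded probability density with compact support},\\
u_T\text{ is continuous},\quad -C_0(1+H)\le u_T\le C_0-H/C_0 .
\end{gathered}
\end{equation}
Since $1+H$ is comparable to $1+|v|^2+|x|$, the last line is the growth condition of \cite{cam}, up to an additive constant in $u_T$.

Both $\psi^\e$ and $\phi^\e(T-\cdot)$ solve a linear equation
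\begin{equation}\label{eq:lin}
\partial_tg\pm\tfrac1\e Ag-\tfrac12\Delta_vg=cg,\qquad -M\le c\le0 .
\end{equation}
Weak solutions are distributional solutions in $L^2(0,T;\mX)$. We use the following facts from \cite[Appendix A]{deg}. Weak solutions belong to $C([0,T];L^2)$ and satisfy the Green formula for the transport operator. In particular,
\begin{equation}\label{eq:energy}
\|g(t)\|^2+\int_s^t\|D_vg\|^2=\|g(s)\|^2+2\int_s^t(cg,g)\le\|g(s)\|^2 .
\end{equation}
Moreover, a nonnegative initial datum and a nonnegative $L^2$ source give a nonnegative solution.

By a weak solution of \eqref{eq:mfg} we mean $(\ln\phi^\e,\phi^\e\psi^\e)$, where $(\phi^\e,\psi^\e)$ is a nonnegative weak solution of \eqref{eq:hc}. One exists for each $\e$ by \cite{cam}.

We start with two properties of $A$. The second is a simple form of the hypoelliptic estimates of \cite{bou}.

\begin{proposition}\label{prop:A}
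Let $U$ be any Lipschitz function.
\begin{itemize}
\item[(i)] $C_c^\infty$ is dense in $\mD=\{g\in\mX:Ag\in L^2\}$ for the norm $\|g\|_\mX+\|Ag\|$. Hence $(Ag,w)=-(g,Aw)$ whenever $g\in\mD$ and $w,Aw\in L^2$.
\item[(ii)] If $g\in\mX$, $\omega\in\R$ and $i\omega g+v\cdot D_xg=j_0+\diver_vj_1$, then
\[
\|g\|_{H^{1/6}(\R^{2d})}\le C(\|g\|_\mX+\|j_0\|+\|j_1\|),
\]
with $C$ independent of $\omega$.
\end{itemize}
\end{proposition}
\begin{proof}
The norm in (i) is equivalent to $\|g\|_\mX+\|v\cdot D_xg\|$. Cut off in $v$, then cut off in $x$, then mollify in $x$. Each step converges in this norm. The result is a compactly supported $H^1$ function, which can be mollified in all variables.

For (ii), take the Fourier transform in $x$ and fix $|\xi|\ge1$. Set $y=(\omega+v\cdot\xi)/|\xi|$, $\delta=|\xi|^{-1/3}$ and
\[
J=\int(|\hat g|^2+|D_v\hat g|^2+|\hat j_0|^2+|\hat j_1|^2)\,dv .
\]
Test $i|\xi|y\hat g=\hat j_0+\diver_v\hat j_1$ with the conjugate of $\max\{-1,\min\{y/\delta,1\}\}\,\hat g$, using a cutoff in $v$ which is then removed. This gives $|\xi|\delta\int_{|y|\ge\delta}|\hat g|^2dv\le CJ/\delta$. The embedding $H^1(\R)\subset L^\infty(\R)$ in the direction $\xi$ gives $\int_{|y|<\delta}|\hat g|^2dv\le C\delta J$. Thus $|\xi|^{1/3}\int|\hat g|^2dv\le CJ$, and we integrate in $\xi$.
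\end{proof}

\begin{proposition}\label{prop:lin}
Assume that $U$ is not resonant. Let $\e\to0$ along a sequence, and let $g^\e$ solve \eqref{eq:lin} with a fixed sign, with coefficients $c^\e$, and with $g^\e(0)\to g_0$ in $L^2$. Along a subsequence, $c^\e\rightharpoonup c$ weakly$^*$ in $L^\infty$ and the following hold.
\begin{itemize}
\item[(i)] $g^\e\to g$ in $L^2(0,T;L^2)$, where $g\in L^2(0,T;\mV)\cap C([0,T];\mH)$, $g(0)=Pg_0$, and
\begin{equation}\label{eq:linav}
\tfrac d{dt}(g,w)+\tfrac12(D_vg,D_vw)=(cg,w)\qquad\forall w\in\mV .
\end{equation}
\item[(ii)] $g^\e\to g$ in $C([\delta,T];L^2)\cap L^2(\delta,T;\mX)$ for every $\delta>0$.
\end{itemize}
\end{proposition}
\begin{proof}
We first prove compactness in $z$. Let $\chi_R=\chi(H/R)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Then $A\chi_R=0$ and $|D_v\chi_R|^2\le C/R$. Testing \eqref{eq:lin} with $\chi_R^2g^\e$ gives
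\begin{equation}\label{eq:tight}
\|\chi_Rg^\e(t)\|^2\le\|\chi_Rg^\e(0)\|^2+C/R .
\end{equation}
If $\theta\in C_c^\infty(0,T)$, then $(\pm\e\partial_t+v\cdot D_x)(\theta g^\e)=j_0+\diver_vj_1$, with $j_0,j_1$ bounded in $L^2(\R;L^2)$ by \eqref{eq:energy}. After a Fourier transform in time, Proposition \ref{prop:A}(ii) bounds $\theta g^\e$ in $L^2(\R;H^{1/6})$.

Choose an orthonormal basis $(e_j)$ of $L^2$ such that each $e_j$ either belongs to $\mV$ or is orthogonal to $\mV$. Times near $0$ and $T$ are controlled by \eqref{eq:energy}, large $|z|$ by \eqref{eq:tight}, and the remaining region by Rellich's theorem. Therefore
\begin{equation}\label{eq:tail}
\lim_{n\to\infty}\ \sup_\e\int_0^T\sum_{j>n}(g^\e,e_j)^2dt=0 .
\end{equation}

Next we exclude fast oscillations in time. Consider
\[
K^\e(z,z')=\int_0^Tg^\e(t,z)g^\e(t,z')\,dt .
\]
By \eqref{eq:energy}, the functions $K^\e$, $D_vK^\e$, $D_{v'}K^\e$ are bounded in $L^2(\R^{4d})$. Let $K$ be a weak limit of $K^\e$ along a subsequence. It is the kernel of a compact self-adjoint operator, still called $K$, whose range lies in $\mX$.

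For $w\in C_c^\infty$ we have $\frac d{dt}(g^\e,w)=\pm\frac1\e(g^\e,Aw)+O(1)$. Differentiating $(g^\e,w)(g^\e,w')$ for two such functions, we find
\[
\int_0^T\big[(g^\e,Aw)(g^\e,w')+(g^\e,w)(g^\e,Aw')\big]dt=O(\e).
\]
Thus $(A_z+A_{z'})K=0$. Proposition \ref{prop:A}(i), applied to the potential $U(x)+U(x')$, then gives
\begin{equation}\label{eq:comm}
(KAw,w')+(Kw,Aw')=0\qquad\text{whenever }w,w',Aw,Aw'\in L^2 .
\end{equation}
This identity extends to complex valued functions.

The symmetric operator $iA$ on $C_c^\infty$ commutes with the conjugation $g(x,v)\mapsto\overline{g(x,-v)}$. By von Neumann's theorem \cite[Theorem X.3]{rs}, $A$ has a skew-adjoint extension $\tilde A$. By \eqref{eq:comm}, $K$ preserves the domain of $\tilde A$ and commutes with $\tilde A$ there. Hence $K$ commutes with $(1-\tilde A)^{-1}$.

Let $E\subset\mX$ be an eigenspace of $K$ with nonzero eigenvalue. It has finite dimension and is invariant under the injective map $(1-\tilde A)^{-1}$. So $\tilde A$ acts on $E$ as a skew-Hermitian matrix. Since $U$ is not resonant, this matrix is zero, and $E$ lies in the complexification of $\mV$. Consequently $K$ vanishes on $\mV^\perp$, and
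\begin{equation}\label{eq:perp}
\int_0^T(g^\e,e_j)^2dt=(K^\e e_j,e_j)\to0\qquad\text{if }e_j\perp\mV .
\end{equation}

By Proposition \ref{prop:A}(i), we may test \eqref{eq:lin} with $w\in\mV$. Hence $g^\e$ satisfies \eqref{eq:linav} with $c^\e$ in place of $c$, and $(g^\e,w)$ is bounded in $H^1(0,T)$. Together with \eqref{eq:tail} and \eqref{eq:perp}, this yields a subsequence such that $g^\e\to g$ in $L^2(0,T;L^2)$ and $(g^\e,w)\to(g,w)$ uniformly on $[0,T]$ for all $w\in\mH$. Multiplying \eqref{eq:lin} by $\e$ shows that $Ag=0$. We pass to the limit to obtain \eqref{eq:linav} and $g(0)=Pg_0$. Since $g\in L^2(0,T;\mV)\cap H^1(0,T;\mV')$, it belongs to $C([0,T];\mH)$ and satisfies \eqref{eq:energy}. This proves (i).

For (ii), we may assume that $g^\e(s)\to g(s)$ in $L^2$ for a.e.\ $s$. Fix such an $s<\delta$, and let $t_\e\to t$ in $[\delta,T]$. The identities \eqref{eq:energy} for $g^\e$ and $g$ give
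\[
\|g^\e(t_\e)\|^2+\int_s^{t_\e}\|D_vg^\e\|^2\longrightarrow\|g(t)\|^2+\int_s^t\|D_vg\|^2 .
\]
We also know that $(g^\e(t_\e),g(t))\to\|g(t)\|^2$ and $D_vg^\e\rightharpoonup D_vg$. By lower semicontinuity, the two terms on the left converge separately. Hence $g^\e(t_\e)\to g(t)$ strongly, and the choice $t_\e=T$ gives strong convergence of the gradients.
\end{proof}

The next proof adapts the monotonicity argument of Lasry and Lions \cite{ll} to \eqref{eq:av}.

\begin{proposition}\label{prop:uniq}
System \eqref{eq:av} has at most one solution.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:A}(i) and the chain rule, $\gamma(g)\in\mV$ whenever $g\in\mV$ and $\gamma$ is Lipschitz with $\gamma(0)=0$. Thus $\mH$ is a closed sublattice of $L^2$, it is stable under $g\mapsto\min\{g,1\}$, and it contains the positive function $e^{-H}$. It follows that $\mH$ is the $L^2$ space of the $\sigma$-algebra generated by $\mV$, and that $P$ is the conditional expectation.

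Let $S_t$ be the semigroup on $\mH$ of the form $\half(D_vg,D_vw)$ with domain $\mV$, composed with $P$. It is self-adjoint on $L^2$. It preserves positivity, because $g\mapsto g^+$ maps $\mV$ to itself and does not increase the form.

Take two solutions, and set $m_i=\phi_i\psi_i$ and $c_i=f(\cdot,m_i)$. Duhamel's formula for $\phi_i$ and for $e^{M(T-t)}\phi_i$ gives
\[
e^{-MT}S_{T-t}e^{u_T}\le\phi_i(t)\le S_{T-t}e^{u_T}.
\]
Hence $r=\ln(\phi_1/\phi_2)$ is bounded, and $w=r\phi_1$ belongs to $C([0,T];\mH)$. The same formula gives, as $s\to0^+$,
\begin{align*}
\phi_i(t)&=S_s\phi_i(t+s)+sP(c_i\phi_i)(t)+o(s),\\
\psi_1(t+s)&=S_s\psi_1(t)+sP(c_1\psi_1)(t)+o(s),
\end{align*}
with errors measured in $L^2(0,T-s;L^2)$.

For every constant $\rho$ we have $(1+\rho)\phi_1-e^\rho\phi_2\le w$, with equality where $\rho=r$. Apply $S_s$ to this inequality at time $t+s$. The result holds a.e.\ for all $\rho$ simultaneously, so we may take $\rho=r(t,z)$. We obtain
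\[
w(t)\le S_sw(t+s)+s\big[(1+r)P(c_1\phi_1)-e^rP(c_2\phi_2)\big](t)+o(s).
\]
Pair this with $\psi_1(t)\ge0$, and set $I(t)=(w(t),\psi_1(t))$. Since $w$, $(1+r)\psi_1$ and $e^r\psi_1$ take values in $\mH$,
\[
I(t)\le I(t+s)+s\int(c_1-c_2)m_1\,dz+o(s),
\]
with the error in $L^1(0,T-s)$. Integrate in $t$, divide by $s$ and let $s\to0$. As $I(T)=0$ and $I(0)=\int m_0\,r(0)\,dz$, we get
\[
\int m_0\,r(0)\,dz\le\iint(c_1-c_2)m_1\,dz\,dt .
\]
Exchanging the indices and adding gives $\iint(c_1-c_2)(m_1-m_2)\ge0$. Since $f$ is decreasing, $c_1=c_2$. Uniqueness for the linear equations yields $\phi_1=\phi_2$, and then $\psi_1=\psi_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
\[
\underline\phi=\exp\big(-C_0(1+H)-(M+\tfrac{d}{2}C_0)(T-t)\big).
\]
Then $A\underline\phi=0$, $\underline\phi(T)\le e^{u_T}$ and $\partial_t\underline\phi+\half\Delta_v\underline\phi\ge M\underline\phi$. By comparison, $\phi^\e\ge\underline\phi$ for every $\e$.

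Suppose that $U$ is not resonant. Proposition \ref{prop:lin}, applied to $\phi^\e(T-\cdot)$, gives a subsequence with limit $\phi\ge\underline\phi$ and with $\phi^\e(0)\to\phi(0)$ in $L^2$. Since $m_0$ is bounded and has compact support, $m_0/\phi^\e(0)\to m_0/\phi(0)$ in $L^2$. So the proposition also applies to $\psi^\e$, and gives a limit $\psi$. Along a further subsequence, $f(\cdot,\phi^\e\psi^\e)\to f(\cdot,\phi\psi)$ a.e. Hence $(\phi,\psi)$ solves \eqref{eq:av}, and by Proposition \ref{prop:uniq} the whole family converges. The convergence of $\ln\phi^\e$, $\phi^\e\psi^\e$ and $D_v\phi^\e/\phi^\e$ follows from Proposition \ref{prop:lin}(ii) and the lower bound. This proves (i).

Suppose now that $Ag=i\omega g$, with $\omega\ne0$ and $0\ne g\in\mX$. Choose $0\le\zeta\in C_c^\infty$ such that $u_T=\ln(e^{-H}+\zeta)$ satisfies $\int e^{u_T}g\,dz\ne0$. This datum is admissible. Let $\ell_\e(t)=\int\phi^\e(t)g\,dz$. Testing \eqref{eq:hc} with $g\in\mD$ shows that $e^{i\omega(T-t)/\e}\ell_\e(t)$ is bounded in $H^1(0,T)$. Its value at $T$ is nonzero and independent of $\e$. Therefore $\ell_\e\rightharpoonup0$ in $L^2(0,T)$, while its norm stays bounded away from zero.

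If $u^{\e_n}$ converged a.e., then by \eqref{eq:energy} $\phi^{\e_n}(t)$ would converge weakly in $L^2$ for a.e.\ $t$. Then $\ell_{\e_n}$ would converge a.e.\ and boundedly, hence strongly in $L^2(0,T)$. This contradiction proves (ii).
\end{proof}

\section{The game on the energy tree}
We first describe the first integrals which are radial in the velocity.

\begin{proposition}\label{prop:radial}
The elements of $\mV$ which depend only on $x$ and $|v|$ are exactly the functions $g=G\circ\pi$ with $G\in H^1(\Gamma)$. For these,
\begin{equation}\label{eq:norms}
D_vg=(G'\circ\pi)\,v,\qquad\|g\|^2=\int_\Gamma\tau G^2,\qquad\|D_vg\|^2=\int_\Gamma a|G'|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Write a radial $g\in\mV$ as $G(x,H)$, with $G$ defined on the open set $\{(x,h):U(x)<h\}$. For a test function $\zeta$ on this set, $w=\zeta(x,H)v_i|v|^{-d}$ is Lipschitz with compact support. The gradient of $v_i|v|^{-d}$ has mean zero on spheres, and $dv=|v|^{d-2}dh\,de$ with $e=v/|v|$. Hence
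\[
0=(g,Aw)=\frac{|S^{d-1}|}{d}\iint G\,\partial_{x_i}\zeta\,dx\,dh .
\]
So $D_xG=0$. Since also $\partial_hG\in L^2_{loc}$, $G$ is locally an $H^1$ function of $h$ alone. Its continuous representative defines a function on $\Gamma$ which is locally absolutely continuous along the branches. The same change of variables gives \eqref{eq:norms}.

Conversely, let $G\in H^1(\Gamma)$. Near any point with $v\ne0$, $g=G\circ\pi$ is an $H^1$ function of $H$. Thus $D_vg=(G'\circ\pi)v$ and $v\cdot D_xg=DU\cdot D_vg$ on $\{v\ne0\}$. The point $v=0$ is removable for $H^1$ functions if $d\ge2$, and for even $H^1$ functions if $d=1$. Hence $g\in\mX$. Cutoffs in $v$ commute with $v\cdot D_x$, so the second identity holds on all of $\R^{2d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}, parts (i) and (ii)]
Let $U$ be microcanonical and $Ag=i\omega g$ with $g\in\mX$. Then $g$ is even in $v$ and $Ag$ is odd, so $\omega g=0$. Hence $U$ is not resonant, and Proposition \ref{prop:radial} identifies $\mV$.

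For $(h_0,\mO)\in\Gamma$ with $h_0$ rational, the functions $(h_0-H)^+\mathbf 1_\mO(x)$ belong to $\mV$. They generate the same $\sigma$-algebra as $\pi$, so $P$ is the microcanonical average. By \eqref{eq:norms}, the first equation in \eqref{eq:av} reads
\[
\frac d{dt}\int_\Gamma\tau\phi G-\half\int_\Gamma a\phi'G'=-\int_\Gamma\tau\bar f(\cdot,\phi\psi)\phi G\qquad\forall G\in H^1(\Gamma),
\]
and the second is analogous. Also $\phi(0)\psi(0)=Pm_0$. This is the weak form of \eqref{eq:tree}, which proves (i).

In case (ii), the critical values of $U$ are discrete. Up to a null set, the plane is therefore a countable union of annuli of periodic orbits. Each annulus has area preserving $C^1$ coordinates $(h,s)$, with $s\in\R/\tau(h)\Z$, in which $A=\partial_s$. There an eigenfunction has the form $g=\mu(h)e^{i\omega s}$, with $\omega\tau(h)\in2\pi\Z$ a.e.\ on $\{\mu\ne0\}$.

If $\omega=0$, then $g$ is even in $v$, because the orbits are symmetric. If $\omega\ne0$ and $0\neq g\in\mX$, then $|\mu|$ is continuous, because $|g|\in\mX$. Hence the continuous function $\tau$ is constant on some interval. Conversely, if $\tau$ is constant on an interval of regular energies, then $\mu(h)e^{2\pi is/\tau}$ is an eigenfunction in $\mX$ for any nonzero $\mu\in C^1_c$ supported there. This proves the alternative.

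Finally, let $U$ be analytic, and follow a family of periodic orbits towards higher energies. The period is analytic in $h$ until a turning point reaches a critical point of $U$, and in that event it tends to infinity. If this never happens, then $\tau\to\infty$ as $h\to\infty$, since the maximal speed diverges while the force is bounded. So $\tau$ is not constant on any interval.
\end{proof}

\section{Generic potentials}
Throughout this section $d\ge2$ and $0\le\beta<1/2$. We perturb the potential by concentric ripples of frequency $k$ and height of order $\lambda k^{-3/2}$. They displace a trajectory by only $O(\lambda/k)$, but the displacement oscillates with frequency of order $k$ in the impact parameter. For large $\lambda$, an eigenfunction with bounded gradient must then be almost constant in the direction of the displacement. The argument is in the spirit of Poincar\'e's proof of nonintegrability, with a Sobolev bound in place of analyticity.

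Let $B_R$ be the ball of radius $R$ about the origin of $\R^d$, and set
\[
\mN=\{(y,v):\ |y|<1,\ y\text{ and }v\text{ linearly independent}\},\qquad y_\perp=y-\frac{y\cdot v}{|v|^2}\,v .
\]

\begin{proposition}\label{prop:lens}
For each $\zeta\in C_c^\infty(\mN)$ there exist $R>4$ and $\kappa\in C_c^\infty(B_R\times\R^d)$ with the following properties.
\begin{itemize}
\item[(i)] $\int\kappa(y,v)\,dy=\diver_v\int\zeta(y,v)\,|v|^{-1}y_\perp\,dy$.
\item[(ii)] For every $\eta>0$ there is $\delta>0$ such that the following holds. Given $Q\in C^\infty(\overline B_R)$ with $\|DQ\|_{C^3}\le\delta$, there is $W\in C_c^\infty(B_3)$, with arbitrarily small $C^{1,\beta}$ norm, such that
\begin{equation}\label{eq:lens}
\Big|\int G\kappa\Big|\le\eta\Big(\int_{B_R\times\R^d}|G|^2+|D_vG|^2\Big)^{1/2}
\end{equation}
whenever $\omega\in\R$ and $A_{Q+W}G=i\omega G$ in $B_R\times\R^d$.
\end{itemize}
\end{proposition}
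\begin{proof}
Fix open sets with $\supp\zeta\subset Z'\Subset Z\Subset\mN$. Choose $s_0$ such that $s_0|v|\ge6$ on $Z$. Choose $R$ such that $|y+sv|<R-1$ for $z=(y,v)\in Z$ and $|s|\le s_0+1$.

Let $\Phi_s(z)=(Y_s,\dot Y_s)$ be the flow of $\ddot Y=-DQ(Y)$. On this range of $(s,z)$ it tends in $C^3$ to the free flow $(y+sv,v)$ as $\delta\to0$. For small $\delta$ we therefore have $0<|Y_s|<R$, and $|Y_s|>4$ when $s_0\le|s|\le s_0+1$. Moreover $q(s)=\half|Y_s|^2$ is uniformly convex on $[-s_0,s_0]$, with an interior minimum point $s_*=s_*(z)$ at which $|Y_{s_*}|<1$. Define on $Z$
\[
p(z)=q(s_*),\qquad\Xi(z)=q''(s)^{-1/2}\,[D\Phi_s(z)]^{-1}(0,Y_s)\Big|_{s=s_*}.
\]
Since $q'(s_*)=0$, we have $Dp\cdot\xi=(Y_s,0)\cdot D\Phi_s(z)\xi$ at $s=s_*$. Hence
\begin{equation}\label{eq:orth}
Dp\ne0,\qquad\Xi\cdot Dp=0 .
\end{equation}

As $\delta\to0$, the field $\Xi$ tends in $C^1$ to
\[
\Xi_0=|v|^{-1}\Big(\frac{y\cdot v}{|v|^2}\,y_\perp,\ y_\perp\Big).
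\]
Set $\kappa(y,v)=\diver(\zeta\Xi_0)(y-s_0v,v)$, the divergence being taken in all variables. Then (i) holds. Fix $\delta$ so small that
\begin{equation}\label{eq:kappa}
\|\diver(\zeta\Xi)\circ\Phi_{-s_0}-\kappa\|\le\eta/2 .
\end{equation}
We also require that, for each sign, the $2d$ vector fields
\begin{equation}\label{eq:frame}
[D\Phi_{\pm s}]^{-1}(0,e_i),\qquad s\in\{s_0,s_0+1\},\quad 1\le i\le d,
\end{equation}
form a basis at each point of $\overline Z$, where $(e_i)$ is the canonical basis of $\R^d$. This is possible because for the free flow they equal $(\mp se_i,e_i)$.

Now fix $Q$ and a function $\chi_0\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. For $\lambda,k\ge1$ let
\[
W_k(y)=\frac{\lambda}{\sqrt{2\pi}}\,k^{-3/2}\chi_0(y)\cos\Big(\frac{k|y|^2}2-\frac\pi4\Big).
\]
Then $\|W_k\|_{C^{1,\beta}}\le C\lambda k^{\beta-1/2}$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with $\lambda$ fixed, and are uniform in $z$, $G$ and $\omega$. The constants $C$ do not depend on $\lambda$, $k$, $G$ or $\omega$.

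\smallskip
\emph{Step 1: the scattering map.} Let $\Phi^k$ be the flow for the potential $Q+W_k$, and let $\Sigma_k=\Phi_{-s_0}\circ\Phi^k_{2s_0}\circ\Phi_{-s_0}$. We claim that
\begin{equation}\label{eq:scatter}
\Sigma_k(z)=z+\frac\lambda k\sin(kp(z))\,\Xi(z)+o(1/k)\qquad\text{on }Z' .
\end{equation}
Write $\Phi^k_{s+s_0}\Phi_{-s_0}z=(Y^k_s,\dot Y^k_s)=\Phi_s(w_s)$, so that $w_{-s_0}=z$ and $w_{s_0}=\Sigma_k(z)$. Then
\begin{equation}\label{eq:w}
\begin{aligned}
\dot w_s&=-[D\Phi_s(w_s)]^{-1}(0,DW_k(Y^k_s))\\
&=\frac\lambda{\sqrt{2\pi k}}\sin\Big(kq_k(s)-\frac\pi4\Big)\Theta_k(s)+O(k^{-3/2}),
\end{aligned}
\end{equation}
where
\[
q_k(s)=\tfrac12|Y^k_s|^2,\qquad\Theta_k(s)=\chi_0(Y^k_s)[D\Phi_s(w_s)]^{-1}(0,Y^k_s).
\]
Both $\dot w$ and $DW_k$ are $O(k^{-1/2})$. It follows that $w_s$ stays in $Z$, that $q_k\to q$ in $C^2$, and that $\Theta_k$ is bounded in $C^1$ and converges uniformly. In particular $q_k$ is uniformly convex, and its minimum point $s_k$ tends to $s_*$. Van der Corput's lemma \cite[Chapter VIII]{st} gives, for large $k$ and every interval $I\subset[-s_0,s_0]$,
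\begin{equation}\label{eq:vdc}
\Big|\int_Ie^{ikq_k}\Theta_k\,ds\Big|\le C\min\Big\{\frac1{\sqrt k},\ \frac1{k\dist(s_k,I)}\Big\}.
\end{equation}

By \eqref{eq:w} and \eqref{eq:vdc}, $w_s-z=O(1/k)$ for all $s$, and $w_s-z=O(k^{-5/4})$ at $s=s_k-k^{-1/4}$. Thus $\dot Y^k_s-\dot Y_s=O(1/k)$ for all $s$. Integrating from $s_k-k^{-1/4}$, we find
\[
Y^k_s-Y_s=O\big(k^{-5/4}+|s-s_k|/k\big).
\]
Hence $q_k-q=o(1/k)$ both at $s_k$ and at $s_*$, and therefore $\min q_k=p+o(1/k)$.

Substitute $s=s_k+t/\sqrt k$. On $|t|\le L$ the phase $k(q_k-\min q_k)$ tends uniformly to $q''(s_*)t^2/2$. By \eqref{eq:vdc}, the region $|t|>L$ contributes at most $C/L$ to the left side below. Letting $k\to\infty$ and then $L\to\infty$, we get
\[
\sqrt k\int_{-s_0}^{s_0}e^{i(kq_k-\pi/4)}\Theta_k\,ds=\sqrt{2\pi}\,e^{ikp}\,\Xi+o(1).
\]
The imaginary part of this identity and \eqref{eq:w} give \eqref{eq:scatter}.

\smallskip
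\emph{Step 2: regularity before and after the scattering.} Let $A_{Q+W_k}G=i\omega G$, and normalize $G$ so that the integral on the right of \eqref{eq:lens} equals $1$. The flow is smooth and preserves volume, so $G\circ\Phi^k_s=e^{i\omega s}G$ a.e., as long as the trajectory stays in $B_R\times\R^d$. Define $G_\pm=e^{\mp i\omega s_0}G\circ\Phi_{\pm s_0}$ on $Z$. Then
\begin{equation}\label{eq:inout}
G_+\circ\Sigma_k=G_-\qquad\text{a.e.\ on }Z'.
\end{equation}

Since $W_k=0$ outside $B_3$, we also have $G_\pm=e^{\mp i\omega s}G\circ\Phi_{\pm s}$ for $s=s_0+1$. The distributional derivatives of $G_\pm$ along the fields \eqref{eq:frame} are therefore the functions $e^{\mp i\omega s}(\partial_{v_i}G)\circ\Phi_{\pm s}$. These have norm at most $1$ in $L^2(Z)$. The fields form a basis, so
\begin{equation}\label{eq:H1}
\|G_\pm\|_{H^1(Z)}\le C .
\end{equation}

\smallskip
\emph{Step 3: the estimate.} Let $\Psi_t$, $0\le t\le1$, be the flow of the field $\frac\lambda k\sin(kp)\Xi$. By \eqref{eq:orth} it preserves $p$ and has Jacobian $1+O(1/k)$. It moves points by $O(1/k)$, and by \eqref{eq:scatter} we have $\Psi_1=\Sigma_k+o(1/k)$ on $Z'$.

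Recall that a function $F\in H^1(\R^{2d})$ satisfies
\[
|F(z)-F(z')|\le C|z-z'|\big(\mathcal M|DF|(z)+\mathcal M|DF|(z')\big)
\]
for $z,z'$ outside a null set, where $\mathcal M$ is the maximal operator (see \cite{haj}). Apply this to $G_+$ multiplied by a cutoff equal to $1$ near $\overline{Z'}$. The maps $\Psi_1$ and $\Sigma_k$ are injective with Jacobians close to $1$, and $\mathcal M$ is bounded on $L^2$. So \eqref{eq:inout} and \eqref{eq:H1} give
\[
\|G_+\circ\Psi_1-G_-\|_{L^2(Z')}=o(1/k).
\]
On the other hand,
\[
k(G_+\circ\Psi_1-G_+)=\lambda\sin(kp)\int_0^1(\Xi\cdot DG_+)\circ\Psi_t\,dt .
\]
Multiply by $\zeta\sin(kp)$, integrate, and change variables by $\Psi_t$ on the right. Using \eqref{eq:orth} to integrate by parts, we obtain
\begin{equation}\label{eq:key}
\begin{aligned}
k\int(G_--G_+)\zeta\sin(kp)&=\lambda\int\zeta\sin^2(kp)\,\Xi\cdot DG_++o(1)\\
&=-\lambda\int\sin^2(kp)\,G_+\diver(\zeta\Xi)+o(1).
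\end{aligned}
\end{equation}

Since $Dp\ne0$, one integration by parts gives $|\int e^{\pm ikp}F|\le C\|F\|_{H^1}/k$ for $F$ supported in $\supp\zeta$. By \eqref{eq:H1}, the left side of \eqref{eq:key} is thus bounded by $C$, and on the right we may replace $\sin^2(kp)$ by $\half$. Therefore
\[
\Big|\int G\,\big(\diver(\zeta\Xi)\circ\Phi_{-s_0}\big)\Big|=\Big|\int G_+\diver(\zeta\Xi)\Big|\le\frac C\lambda+o(1).
\]
Choose $\lambda$ with $C/\lambda\le\eta/4$. In view of \eqref{eq:kappa}, estimate \eqref{eq:lens} holds with $W=W_k$ for all large $k$. Since $\beta<1/2$, $W_k\to0$ in $C^{1,\beta}$.
\end{proof}

The Baire argument below is that of Fort's theorem on semicontinuous set-valued maps \cite{fort}.

\begin{proof}[Proof of Theorem \ref{thm:tree}, part (iii)]
For $W\in E_\beta$ and an integer $N\ge1$, let $\mK_N(W)$ be the set of complex valued $g\in\mX$ such that
\[
\|g\|_\mX\le1,\qquad\supp g\subset\{|z|\le N\},\qquad A_{U+W}\,g=i\omega g\ \text{ for some }\omega\in[-N,N].
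\]
It contains $0$. Suppose that $W_n\to W$ and $g_n\in\mK_N(W_n)$. By Proposition \ref{prop:A}(ii), a subsequence of $g_n$ converges in $L^2$, and its limit lies in $\mK_N(W)$. So for each $F\in L^2$ the function $W\mapsto\dist_{L^2}(F,\mK_N(W))$ is lower semicontinuous, hence continuous at the points of a residual set. Intersect these sets over all $N$ and a countable dense family of $F$. We obtain a residual set of $W$ with the following property:
\begin{equation}\label{eq:fort}
\begin{gathered}
\text{if }g\in\mK_N(W)\text{ and }W_n\to W\text{ in }E_\beta,\\
\text{then there are }g_n\in\mK_N(W_n)\text{ with }g_n\to g\text{ in }L^2 .
\end{gathered}
\end{equation}

Fix such a $W$ and $g\in\mK_N(W)$. Let $\Omega$ be the open set on which $U$ is smooth. Take $\theta\in C_c^\infty(\Omega)$ and $\zeta\in C_c^\infty(\mN)$, and let $R$, $\kappa$ be given by Proposition \ref{prop:lens}. Choose $\widetilde W_n\in C_c^\infty(\R^d)$ converging to $W$ in $E_\beta$.

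For $r=r_n\le1/n$, let $x_j$ be the points of $2Rr\Z^d\cap\supp\theta$. The balls $x_j+B_{Rr}$ are disjoint. If $r$ is small enough, their closures lie in $\Omega$, and the potentials
\[
Q_j(y)=(U+\widetilde W_n)(x_j+ry)
\]
all satisfy the smallness condition of Proposition \ref{prop:lens}(ii) for $\eta=1/n$. Let $W^{(j)}$ be the corresponding perturbations. We take them so small that
\[
W_n=\widetilde W_n+\sum_jW^{(j)}\Big(\frac{\cdot-x_j}r\Big)
\]
is within $1/n$ of $\widetilde W_n$ in $E_\beta$. Let $g_n$ be given by \eqref{eq:fort}, with eigenvalues $i\omega_n$.

The functions $G_j(y,v)=g_n(x_j+ry,v)$ solve $A_{Q_j+W^{(j)}}G_j=ir\omega_nG_j$ in $B_R\times\R^d$. Set $\kappa_n(x,v)=\sum_j\theta(x_j)\kappa((x-x_j)/r,v)$. By \eqref{eq:lens} and the Cauchy--Schwarz inequality,
\[
\Big|\int g_n\kappa_n\Big|=\Big|\sum_jr^d\theta(x_j)\int G_j\kappa\Big|\le\frac1n\Big(\sum_jr^d\theta(x_j)^2\Big)^{1/2}\|g_n\|_\mX\le\frac Cn .
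\]
Now $g_n\to g$ strongly in $L^2$, and $\kappa_n$ converges weakly to $(2R)^{-d}\theta(x)\int\kappa(y,v)\,dy$. By Proposition \ref{prop:lens}(i),
\[
\iiint\theta(x)\,\zeta(y,v)\,|v|^{-1}\,y_\perp\cdot D_vg(x,v)\,dy\,dx\,dv=0 .
\]
Since $\theta$ and $\zeta$ are arbitrary, $y_\perp\cdot D_vg(x,v)=0$ for a.e.\ $(x,v)$ and a.e.\ $y\in B_1$. Thus $D_vg$ is parallel to $v$. Spheres are connected for $d\ge2$, so $g$ depends only on $x$ and $|v|$.

Finally, let $g\in\mX$ be any eigenfunction of $A_{U+W}$. Let $\chi_R$ be the cutoff in \eqref{eq:tight} for the potential $U+W$. For each $R$, a nonzero multiple of $(1-\chi_R)g$ belongs to some $\mK_N(W)$, and is therefore radial in $v$. Letting $R\to\infty$, we conclude that $U+W$ is microcanonical.
\end{proof}

\end{document}
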